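# Temperature Chaos Can Be Undone: Returning States and High-Order Level Crossings in Multi-Species Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the equilibrium states of a spin glass with one-step replica symmetry breaking (1RSB) depend on temperature. We work at low temperature, in spherical models with $S$ species and finitely many interactions whose degrees are even, large and close to one another. In this class we prove a necessary and sufficient condition for chaos between two temperatures, which may depend on the size $N$. We use it to construct models whose equilibrium states are displaced by extensive level crossings and then return to equilibrium at other, prescribed temperatures. Two species suffice for one return. For every $k$ we also construct a model with a temperature at which chaos sets in at the scale $N^{-1/(2k)}$ instead of $N^{-1/2}$. The constructions are optimal within the class: unless low-temperature chaos is absent altogether, a set of states is in equilibrium at no more than $S$ low temperatures, and $k\le S$.

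## 1 Introduction

At low temperature a 1RSB spin glass is dominated by a few states, selected among exponentially many. Temperature chaos means that the states selected at two temperatures are orthogonal.

Rizzo and Yoshino [1] explained chaos by counting TAP states according to both free energy and entropy. If the zero-complexity line in this plane is a parabola, a small change $\Delta T$ leaves the old equilibrium states above the new ones by a free energy of order $N(\Delta T)^2$. They concluded that different temperatures have different equilibrium states. They associated the absence of chaos with the collapse of the parabola, which occurs in the pure spherical model. The same quadratic law gives the crossover scale $\Delta T\sim N^{-1/2}$ of Krzakala and Martin [2]; see also [3].

We ask how far this picture can be strengthened. Does level crossing between nearby temperatures imply chaos between distant ones? Does a chaotic 1RSB model obey the quadratic law, or at least a lower bound with some universal power of $\Delta T$?

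Both answers are negative. Take any temperatures $T_1,\dots,T_m$, any partition of them into blocks, and any integers $k_i\ge1$. We construct a 1RSB spherical model with $\sum_i k_i$ species in which $T_i$ and $T_j$ have the same equilibrium states if they are in the same block, and orthogonal states otherwise. Near $T_i$ the quadratic law is replaced by $N(\Delta T)^{2k_i}$. The model has no field and only two Gaussian interactions. Apart from the unit of energy, only the sizes of the species are adjusted.

The closest rigorous results concern one species. Subag [4], using [5], described the low-temperature Gibbs measure of the pure model with errors of order one in the free energies, and proved the absence of chaos. Ben Arous, Subag and Zeitouni [6] proved chaos between any two fixed, distinct low temperatures for a class of mixtures that includes the nearly pure ones. Their description has errors $o(N)$. Chaos is also known for some other spherical mixtures [7], for generic even Ising models [8] and, recently, for the Sherrington–Kirkpatrick model [9]. To our knowledge, neither a return of states after chaos nor a scale $N^{-1/(2k)}$ with $k>1$ has been exhibited in a 1RSB model. Proving them requires the precision of [4] for mixed models with several species, and we establish it here.

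Several ideas in the proofs come from earlier work. Expanding the Hamiltonian about a critical point is the method of [4]. Taking that point on a sphere of temperature-dependent radius is the idea of [6]. The counting of critical points follows [10], and [11] for more than one species. Our restriction of the count to global maxima is related to the truncation in [12]. The lower-tail estimate in Appendix B is Talagrand's convexity argument [13]. Effective couplings that are not monotone in temperature are familiar from decorated lattice models [14].

Section 2 describes the states at one temperature. Section 3 proves the criterion for chaos and the bound in terms of $S$. Section 4 constructs the examples, and Section 5 discusses them. The single-temperature estimates are proved in the two appendices.

## 2 Effective Couplings and Equilibrium States

Fix $S\ge1$, a finite nonempty set $\mathcal D\subset\{0,2,4,\dots\}^S$ and a compact set $\mathcal L\subset(0,\infty)^S$. For $\lambda\in\mathcal L$ put $n_s=\lfloor\lambda_sN\rfloor$ and $n=\sum_sn_s$. A configuration $\sigma$ consists of unit vectors $\sigma_s\in\mathbb R^{n_s+1}$, $1\le s\le S$. We write $d\sigma$ for the uniform probability measure, $\operatorname{dist}$ for the geodesic distance, and $R(\sigma,\sigma')=(\sigma_s\cdot\sigma'_s)_s$ for the overlap. Operations on vectors indexed by species are componentwise, and $x^P=\prod_sx_s^{P_s}$.

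For even $p$ let $\mathcal P=(p,\dots,p)+\mathcal D$. With tensors $J_P$ of independent standard Gaussians, define
$$
H_P(\sigma)=\sqrt N\,\langle J_P,\sigma^{\otimes P}\rangle,\qquad 
\sigma^{\otimes P}=\bigotimes_s\sigma_s^{\otimes P_s},\qquad 
K_a=\sum_{P\in\mathcal P}a_PH_P .
$$
The model is $H=K_\gamma$, where $\gamma$ is a unit vector with positive entries. Its Gibbs measure is $G_T\propto e^{H/T}d\sigma$. Every $K_a$ is invariant under the $2^S$ *flips* $\sigma_s\mapsto\pm\sigma_s$.

**Standing assumptions.** First $p$ is taken large, depending on $S,\mathcal D,\mathcal L$. Then $T_0>0$ is taken small, depending on these and on $p$. Finally $N\to\infty$. Temperatures may depend on $N$ but stay in a compact subset of $(0,T_0)$.

Positive constants $C_0,c_0$ depend only on $S,\mathcal D,\mathcal L$. Constants $C,c$ may also depend on $p$, but not on the temperature. The symbols $O_P(1)$ and $o_P(1)$ denote tight sequences and sequences tending to zero in probability.

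Let $\sigma\sim G_T$ and $\sigma'\sim G_{T'}$ be independent given the disorder.

- There is *chaos* between $T$ and $T'$ if $R(\sigma,\sigma')=o_P(1)$.
- A fixed $T$ has *order* $k$ if, for $T'\to T$, chaos holds exactly when $N^{1/(2k)}|T'-T|\to\infty$.
- The model is *1RSB* at $T$ if, for $T'=T$, the vector $(|R_s|)_s$ concentrates on two points, each with probability bounded away from zero.

### Effective couplings

For a unit vector $a$, let $\zeta_s$ and $\zeta_{sl}$ be the first and second partial derivatives of $\sum_Pa_P^2x^P$ at $x=(1,\dots,1)$. Define positive numbers $y,\chi_s,E$ by
$$
\lambda_s=\zeta_s\chi_s(\chi_s+y),\qquad E=y+\sum_s\zeta_s\chi_s,\qquad 
\Psi:=\sum_s\lambda_s\log(1+y/\chi_s)-yE=0. \tag{1}
$$
The first equation gives $\chi_s$ as a decreasing function of $y$. Then $\Psi(0+)=0$ and
$$
\Psi'(y)=2y\Big(\sum_s\frac{\zeta_s\chi_s}{2\chi_s+y}-1\Big).
$$
The bracket decreases strictly from a positive value to $-1$. Hence $\Psi$ has a unique positive zero. It is simple, so the solution is analytic in $(a,\lambda)$. For $y\ge1$ we have $|\Psi-\sum_s\lambda_s\log(py^2)+y^2|\le C_0$. Consequently
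$$
c_0\log p\le y^2\le C_0\log p,\qquad py\le\lambda_s/\chi_s\le py+C_0y. \tag{2}
$$

The *effective couplings* $a=a(T)$, a unit vector, and the number $\tau=\tau(T)$ are defined by
$$
\frac{\gamma_P}{T}=\frac{a_P}{\tau}\,\big(1+\tau\chi(a)\big)^{P/2},\qquad P\in\mathcal P. \tag{3}
$$
With $q_s=1/(1+\tau\chi_s)$, this says that $H(\sqrt q\,u)/T=K_a(u)/\tau$ for all $u$.

To solve (3), let $\Xi_\tau(a)$ be the normalization of the vector $\big(a_P(1+\tau\chi(a))^{P/2}\big)_P$. Since $\Xi_0$ is the identity, for small $\tau$ the map $\Xi_\tau$ is a diffeomorphism of the unit sphere with bi-Lipschitz constant at most 2. Thus $a=\Xi_\tau^{-1}(\gamma)$ and $T=\tau(1+O(\tau))$. The solution is analytic in $(T,\lambda)$, also at $T=0$, where $a=\gamma$.

### Wells

Let $a$ be any unit vector, possibly depending on $N$. Put
$$
\rho=p^{-4},\qquad \eta=p^{-8},\qquad m_N=m_N(a)=NE-\frac{\log N}{2y}.
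$$
The *depth* of a configuration $u$ is $t(u)=m_N-K_a(u)$. Let $M$ be the Euclidean Hessian of $K_a/N$ at $u$, restricted to the tangent space, and set
$$
X_P=H_P(u)/N,\qquad \bar X_P=a_P(y+P\cdot\chi),\qquad \delta=X-\bar X .
$$
A critical point $u$ of $K_a$ is *high* if $K_a(u)\ge N(E-\eta)$. It is *good* if in addition $|\delta|\le1$ and $\|M\|\le Ap$, where $A$ is a large constant independent of $p$. The *well* $B(u)$ of a good point is the closed ball of radius $\rho$ about it.

For fixed $u$, let $\mathbb Q$ be the law of the disorder conditioned on $\nabla K_a(u)=0$, with the mean of $X$ moved from $0$ to $\bar X$. Let $\mathbb Q_t$ be $\mathbb Q$ conditioned on $t(u)=t$. For $j=1,2$, let $\Omega_j$ be the event that every $J_P$ has injective norm at most $jp^{2/3}\sqrt N$.

**Lemma 1.**

(a) *The expected number of high critical points that are not good is at most $e^{-cN}$.*

(b) *For every $F(u,J)\ge0$ invariant under simultaneous rotations of $u$ and $J$,*
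$$
\mathbb E\sum_{u\ \mathrm{good}}F=\int e^{yt}\,\mathbb Q_t[F\,W\,1_{\rm good}]\,dt,\qquad 
e^{-CY-CN|\delta|^2}\le W\le e^{CY}. \tag{4}
$$
*Here $Y\ge1$ is a function of $M$, and each exponential moment of $Y$ under $\mathbb Q_t$ is bounded uniformly in $N,t,a$.*

(c) *We have $\mathbb P(\Omega_1)\to1$. On $\Omega_2$, the covariant derivatives of order $j\le3$ of any $K_b$ are bounded by $|b|Np^{j+1}$. On the same event, within distance $3\rho$ of a good point,*
$$
-3Npy\le\nabla^2K_a\le-Npy/3. \tag{5}
$$
*In particular, good points are more than $3\rho$ apart.*

Write $\mathcal N(\mathcal A)$ for the expected number of good points with an invariant property $\mathcal A$. By (4) and Cauchy–Schwarz,
$$
\mathcal N(\mathcal A)\le C\int e^{yt}\,\mathbb Q_t(\mathcal A,\ \mathrm{good})^{1/2}\,dt. \tag{6}
$$
In particular $\mathcal N(t\le x)\le Ce^{yx}$. Also, for each $L$, the maximum of $Y+N|\delta|^2$ over good points with $|t|\le L$ is $O_P(1)$.

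**Lemma 2.** *There is $\theta_0>0$, independent of $a$, such that the following hold.*

(a) $\max K_a=m_N+O_P(1)$.

(b) *Fix $L$, and let $a'$ be a unit vector with $|a'-a|\le\theta_0$. With probability tending to one, whenever $u$ is good, $|t(u)|\le L$ and $K_{a'}(u^*)\ge m_N(a')-L$, either $u^*$ lies in a flip of $B(u)$ or $|R(u,u^*)|^2\le C\log N/N$.*

(c) *For some $L$, with probability bounded away from zero there are two good points of depth at most $L$ that are not flips of each other.*

The wells at temperature $T$ are those of $K_{a(T)}$.

**Lemma 3.** *Let $a=a(T)$.*

(a) *With probability tending to one, the complement of the wells has $G_T$-mass at most $e^{-N}$, and all but a fraction $e^{-N}$ of the mass of each well lies within $C\sqrt\tau$ of its center.*

(b) *Uniformly over good points,*
$$
\big|\log G_T(B(u))+t(u)/\tau\big|\le |t(u)|/(2\tau)+O_P(1). \tag{7}
$$

(c) *The center $u$ of the well containing $\sigma\sim G_T$ has $t(u)=O_P(1)$. If a unit vector $v$ is independent of $\sigma$ given the disorder, then $\sigma_s\cdot v=\sqrt{q_s}\,u_s\cdot v+o_P(1)$.*

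Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix B.

## 3 Level Crossings at Finite Size

Let $B$ be the well at temperature $T$ that contains $\sigma\sim G_T$. Then $-T'\log G_{T'}(B)$ is the free energy of this old state above equilibrium at $T'$. We show that its size is determined by the displacement of the effective couplings.

**Theorem 1.** *Under the standing assumptions, put $\theta=|a(T)-a(T')|$.*

(a) *For positive constants $c_1,C_1$, which may depend on the compact range of temperatures,*
$$
c_1N\theta^2-O_P(1)\le-\log G_{T'}(B)\le C_1N\theta^2+O_P(1).
$$

(b) *There is chaos between $T$ and $T'$ if and only if $N\theta^2\to\infty$.*

(c) *The model is 1RSB at every $T\in(0,T_0)$, with overlaps $0$ and $q(T)$.*

*Proof.* Primes refer to $a'=a(T')$. By decreasing $T_0$ we make $\theta$ as small as needed. On $\Omega_2$, Lemma 1(c) shows that $K_{a'}$ is uniformly concave on the well of any good point $u$ of $K_a$, with gradient at most $CN\theta$ at $u$. It therefore has a unique critical point $u'$ in that well. This point is its maximum there, and $\operatorname{dist}(u,u')\le C\theta$. For the center $u$ of $B$ we claim that
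$$
cN\theta^2-O_P(1)\le t'(u')\le CN\theta^2+O_P(1). \tag{8}
$$

*Upper bound in (8).* Let $\hat u$ maximize $K_{a'}$. The points $u$ and $\hat u$ have depth $O_P(1)$ in their respective landscapes. Thus $X(u)=\bar X(a)+O_P(N^{-1/2})$ and $X(\hat u)=\bar X(a')+O_P(N^{-1/2})$. Since $\bar X$ is Lipschitz in $a$,
$$
\begin{aligned}
K_{a'}(\hat u)-K_{a'}(u)&=K_a(\hat u)-K_a(u)+N(a'-a)\cdot\big(X(\hat u)-X(u)\big)\\
&\le O_P(1)+CN\theta^2+\sqrt N\theta\,O_P(1).
\end{aligned}
$$
As $K_{a'}(u')\ge K_{a'}(u)$, the upper bound follows.

*Lower bound in (8).* We show that if old states often stayed near the top, then states with slightly atypical $X$ would exceed the maximum of $K_{a'}$. This is a rigorous form of the level-crossing argument of [1].

Assume $\theta>0$, and choose a unit vector $b\perp a$ with $a'\cdot b\ge\theta/2$. Fix $L\ge1$ and a small $\varepsilon>0$. Let $\mathcal A$ be the following property of a good point:
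$$
\Omega_1\text{ holds},\qquad |t|\le L,\qquad Y+N|\delta|^2\le L,\qquad t'(u')\le\varepsilon N\theta^2/8 .
$$
Let $\mathcal A^+$ be its image under the translation
$$
J_P\mapsto J_P+\varepsilon\theta\sqrt N\,b_P\,u^{\otimes P}.
$$
This moves $X$ by $\varepsilon\theta b$ and preserves $t$, $M$ and the tangential gradients at $u$. On $\mathcal A^+$ the point $u$ is still good, and $\Omega_2$ holds. Comparing the Gaussian densities of $X$ and using both bounds on $W$ in (4), we get
$$
\mathcal N(\mathcal A^+)\ge e^{-CL-C\varepsilon^2N\theta^2}\,\mathcal N(\mathcal A).
$$

The translation raises $K_{a'}$ at the old point $u'$ by
$$
\varepsilon\theta N\sum_Pa'_Pb_P\,R(u,u')^P\ge\varepsilon\theta N(\theta/2-C\theta^2)\ge\varepsilon N\theta^2/4 .
$$
Hence on $\mathcal A^+$ the well $B(u)$ contains a critical point of $K_{a'}$ of depth at most $-\varepsilon N\theta^2/8$. Wells are disjoint, so Lemma 1 applied to $a'$ gives
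$$
\mathcal N(\mathcal A^+)\le Ce^{-y'\varepsilon N\theta^2/8}+e^{-cN}.
$$
For $\varepsilon$ small, independently of $L$, the two estimates imply $\mathcal N(\mathcal A)\le Ce^{CL-cN\theta^2}$.

The center of $B$ satisfies the first three conditions of $\mathcal A$ with probability close to one when $L$ is large. So $t'(u')>\varepsilon N\theta^2/8$ with probability close to one, as soon as $N\theta^2$ exceeds a large constant. Below that constant, the bound $t'(u')\ge-O_P(1)$ from Lemma 2(a) suffices. This proves (8).

*Conclusion.* The point $u'$ is high for $K_{a'}$, so it is good with probability tending to one. For small $T_0$, the ball $B$ contains the ball of radius $C\sqrt{\tau'}$ about $u'$ and meets no other well of $K_{a'}$. By Lemma 3(a),
$$
\tfrac12G_{T'}(B(u'))\le G_{T'}(B)\le G_{T'}(B(u'))+e^{-N}.
$$
Now (7) and (8) give (a).

Let $u^*$ be the center of the well at $T'$ containing $\sigma'$. Two applications of Lemma 3(c) give
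$$
R(\sigma,\sigma')=\sqrt{qq'}\,R(u,u^*)+o_P(1). \tag{9}
$$
If $N\theta^2\to\infty$, then $t'(u')\to\infty$ in probability while $t'(u^*)=O_P(1)$. Thus $u^*$ is not a flip of $u'$, and therefore lies in no flip of $B$. Lemma 2(b) and (9) give chaos.

If $N\theta^2$ is bounded along a subsequence, (a) shows that $\sigma'\in B$ with probability bounded away from zero along it. On that event every $R_s(\sigma,\sigma')\ge1/2$. This proves (b).

For $T'=T$, Lemma 2(b) and (9) leave only the overlaps $0$ and $q$, up to signs. Both have probability bounded below, by Lemma 2(a,c) and (7). ∎

The question is now how often the curve $a(T)$ can revisit a point, and how slowly it can move. The number of species limits both.

**Theorem 2.** *Under the standing assumptions, one of the following holds.*

(i) *There is no chaos between any two temperatures in $(0,T_0)$.*

(ii) *Every $T\in(0,T_0)$ has a finite order $k(T)$. If $T_1,\dots,T_m\in(0,T_0)$ are distinct and there is no chaos between $T_1$ and any $T_i$, then*
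$$
k(T_1)+\dots+k(T_m)\le S .
$$

*Proof.* If $a(T)$ is constant, Theorem 1 gives (i). Otherwise, by analyticity, $a(T')-a(T)$ vanishes to a finite order at $T'=T$. By Theorem 1 this order is $k(T)$.

The temperatures $T_i$ in (ii) share a value $a(T_i)=a^*$. For $P,Q\in\mathcal P$ define
$$
\phi_{PQ}(\tau)=\log\frac{a_P^*\gamma_Q}{a_Q^*\gamma_P}+\frac12\sum_s(P_s-Q_s)\log\big(1+\tau\chi_s(a^*)\big).
$$
Since $\Xi_\tau$ is bi-Lipschitz and $\Xi_\tau(a(T))=\gamma$, the three quantities
$$
|a(T)-a^*|,\qquad |\gamma-\Xi_\tau(a^*)|,\qquad \max_{P,Q}|\phi_{PQ}(\tau)|
$$
are comparable at $\tau=\tau(T)$. Hence some $\phi_{PQ}$ is not identically zero, and it vanishes to order at least $k(T_i)$ at each $\tau(T_i)$. Its derivative is a nonzero rational function whose numerator has degree at most $S-1$. By Rolle's theorem $\phi_{PQ}$ has at most $S$ positive zeros, counted with multiplicity. ∎

## 4 Spherical Models with Two Interactions

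We now show that every way of attaining equality in Theorem 2 occurs, and that any pattern of returns can be prescribed.

**Theorem 3.** *For every $S\ge1$ there are two multi-degrees $P,Q$ with the following property. Let $T_1,\dots,T_m$ be distinct positive numbers, partitioned into blocks, and let $k_1,\dots,k_m$ be positive integers with sum $S$. Then there are species sizes $\lambda$ and a constant $g>0$ such that the model $H=g(H_P+H_Q)$ satisfies:*

(a) *It is 1RSB at every positive $T\le2\max_iT_i$.*

(b) *There is chaos between $T_i$ and $T_j$ if and only if they lie in different blocks. Temperatures in the same block have the same wells, and the well of a sample at one of them has weight $e^{-O_P(1)}$ at the others.*

(c) *The temperature $T_i$ has order $k_i$. For $T'$ near $T_i$, the well $B$ of a sample at $T_i$ has $-\log G_{T'}(B)$ between two positive multiples of $N|T'-T_i|^{2k_i}$, up to $O_P(1)$.*

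*If there is a single block, there is chaos between the $T_i$ and every other positive temperature up to $2\max_iT_i$.*

*Proof.* Put
$$
d_s=(-1)^s\binom Ss,\qquad P_s=p+2\max(d_s,0),\qquad Q_s=p+2\max(-d_s,0),
$$
and $\gamma_P=\gamma_Q=1/\sqrt2$. Take $\mathcal L=[1/(4S^3),2]^S$. Fix an even $p\ge2^S$ and $T_0$ as in the standing assumptions.

The vector $a(T)$ is parametrized by $w=\log(a_P/a_Q)$, and (3) gives
$$
w+\sum_sd_s\log\big(1+\tau\chi_s(a)\big)=0. \tag{10}
$$
We first find sizes for which $w$ vanishes to order $S$ at $T=0$. We then split this zero.

*Choice of sizes.* At $a=\gamma$ we have $\zeta_s=p+|d_s|$, and $\lambda\mapsto\chi$ is an analytic diffeomorphism of $(0,\infty)^S$. Indeed, for given $\chi$, eliminating $\lambda$ from (1) leaves
$$
\sum_s\zeta_s\,h(\chi_s/y)=1,\qquad h(x)=x(1+x)\log(1+1/x)-x .
$$
The function $h$ increases from $0$ to $1/2$, with $h'(x)=(1+2x)\log(1+1/x)-2>0$. So this equation determines $y$ analytically, and then $\lambda_s=\zeta_s\chi_s(\chi_s+y)$. This inverse map is homogeneous of degree two.

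Let $\lambda^0$ correspond to $\chi_s=\alpha s$, with $\alpha$ chosen so that $\sum_s\lambda_s^0=1$. Then $\lambda_s^0/\lambda_l^0\le2S^2$ for all $s,l$, so $\lambda^0$ lies in the interior of $\mathcal L$.

*Taylor coefficients.* Define $\pi_j(\lambda)=\sum_sd_s\chi_s(\gamma,\lambda)^j$. The left side of (10) equals its value at $w=0$ plus $w(1+O(\tau))$. Therefore
$$
w(T,\lambda)=(1+O(T))\sum_{j\ge1}\frac{(-1)^j}{j}\,\pi_j\,\tau^j,\qquad \tau=T(1+O(T)),
$$
where both factors $1+O(T)$ are analytic in $(T,\lambda)$. The coefficient $w_j$ of $T^j$ is thus $(-1)^j\pi_j/j$ plus a linear combination of $\pi_1,\dots,\pi_{j-1}$ with analytic coefficients.

At $\lambda^0$, the formula for the $S$-th finite difference of a polynomial gives
$$
\pi_1=\dots=\pi_{S-1}=0,\qquad \pi_S=(-\alpha)^SS!\ne0 .
$$
The matrix $\partial\pi_j/\partial\chi_s=jd_s\chi_s^{j-1}$, with $j<S$, has rank $S-1$ by Vandermonde's formula. Hence at $\lambda^0$ we have $w_1=\dots=w_{S-1}=0$ and $w_S\ne0$, and the map $\lambda\mapsto(w_1,\dots,w_{S-1})$ is a submersion.

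*Splitting the zero.* Let $V_\varepsilon(T)=\prod_i(T-\varepsilon T_i)^{k_i}$. Hermite interpolation gives
$$
w(T,\lambda)=\Pi_{\varepsilon,\lambda}(T)+V_\varepsilon(T)\,U_{\varepsilon,\lambda}(T),\qquad 
U_{\varepsilon,\lambda}(T)=\frac1{2\pi \mathrm i}\oint\frac{w(x,\lambda)\,dx}{V_\varepsilon(x)(x-T)} .
$$
Here $\Pi_{\varepsilon,\lambda}$ is a polynomial of degree less than $S$, and the contour is a fixed small circle about $0$. Everything is analytic near $(T,\varepsilon,\lambda)=(0,0,\lambda^0)$. Moreover $\Pi_{0,\lambda}$ is the Taylor polynomial of $w$, and $U_{0,\lambda^0}(0)=w_S\ne0$.

Number the blocks. Let $\Pi_*$ be the polynomial of degree less than $S$ that equals the number of the block of $T_i$, up to $O((T-T_i)^{k_i})$, near each $T_i$. The coefficients of $\varepsilon^{S+1}\Pi_*(T/\varepsilon)$ are polynomials in $\varepsilon$ that vanish at $\varepsilon=0$. By the implicit function theorem there are sizes $\lambda=\lambda(\varepsilon)\to\lambda^0$ for which
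$$
\Pi_{\varepsilon,\lambda}(T)=\text{const}+\varepsilon^{S+1}\Pi_*(T/\varepsilon).
$$
For these sizes,
$$
w(\varepsilon T,\lambda)=\text{const}+\varepsilon^S\Big[\varepsilon\,\Pi_*(T)+U_{\varepsilon,\lambda}(\varepsilon T)\prod_i(T-T_i)^{k_i}\Big].
$$

Fix $\varepsilon>0$ small, with $2\varepsilon\max_iT_i<T_0$. The values of this function at $T_i$ and $T_j$ agree exactly when the two lie in the same block. Its increment from $T_i$ vanishes to order exactly $k_i$, because $U$ stays away from zero as $\varepsilon\to0$.

Take $g=1/(\sqrt2\,\varepsilon)$, so that temperature $T$ for $g(H_P+H_Q)$ is temperature $\varepsilon T$ for $K_\gamma$. Theorem 1 gives (a)–(c). Theorem 2 gives the last assertion. ∎

With two species no fine tuning is needed, and a whole interval of temperatures is repeated.

**Corollary.** *Let $p$ be even and large, and consider the two-species model with covariance*
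$$
\mathbb E\,H(\sigma)H(\sigma')=\tfrac N2\,R_1^pR_2^p\,(R_1^4+R_2^2).
$$
*For a nonempty open set of sizes $\lambda$ there are $0<T_*<T_{**}$ and a decreasing bijection $T\mapsto\tilde T$ from $(0,T_*)$ onto $(T_*,T_{**})$ with the following properties. The model is 1RSB on $(0,T_{**})$. Two distinct temperatures in this interval are chaotic unless they form a pair $\{T,\tilde T\}$, in which case they have the same states in the sense of Theorem 3(b). The order is $2$ at $T_*$ and $1$ elsewhere in the interval.*

*Proof.* This is the model above with $S=2$, so $w=w_1T+w_2T^2+O(T^3)$. For $\lambda$ near $\lambda^0$, the derivative $\partial_T^2w$ does not vanish on a fixed interval about $0$. The sizes for which $w_1/w_2$ is small and negative form a nonempty open set. For them, $w$ has one nondegenerate extremum $T_*>0$ and returns to $0$ at some $T_{**}\in(T_*,T_0)$. Define $\tilde T$ by $w(\tilde T)=w(T)$ and apply Theorem 1. ∎

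## 5 Discussion

Within our class, Theorems 1 and 2 confirm the local statement of Rizzo and Yoshino. Unless the effective couplings are constant, every sufficiently small fixed change of temperature produces an extensive level crossing. For one species and at least two interactions, (3) shows that they are not constant. The quadratic law and the scale $N^{-1/2}$ then hold at every low temperature.

The examples show that this statement cannot be extended to all finite changes in general 1RSB models. In the Corollary the quadratic law holds at both $T$ and $\tilde T$. The states of $T$ are extensively metastable at every temperature in between, and yet they are the equilibrium states at $\tilde T$. Cooling through $T_*$ visits the earlier states again in reverse order.

The examples also exclude any lower bound on the level crossing by a power of $\Delta T$ that is the same for all chaotic 1RSB models. At a temperature of order $k\ge2$ the quadratic term vanishes, as it does in the pure model, while chaos persists. The vanishing of that term at a given temperature therefore does not imply the absence of chaos there.

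Large degrees and low temperature are used to isolate the wells. We have not proved the bound of Theorem 2 outside this regime, and we do not know whether states can return in a model with Ising spins.

## Appendix A

This appendix counts the high critical points and describes the top of the landscape.

### Proof of Lemma 1

Decompose each $J_P$ according to the number of its tensor factors that are orthogonal to $u$. The parts with zero, one and two such factors determine $X$, the tangential gradients and $M$, which are therefore independent.

The vector $X$ has law $N(0,I/N)$. The entries of $\nabla K_a(u)$ in block $s$ are independent with variance $N\zeta_s$. The symmetric matrix $M$ has independent entries, of variance $\zeta_{sl}/N$ in block $(s,l)$, doubled on the diagonal. The Riemannian Hessian is $N(M-D(X))$, where $D(X)$ acts on block $s$ as the scalar
$$
\mu_s(X)=\sum_Pa_PP_sX_P .
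$$
From (1) and (2),
$$
\bar\mu_s:=\mu_s(\bar X)=\frac{\lambda_s}{\chi_s}+\sum_l\zeta_{sl}\chi_l\in[py,\,py+C_0p],\qquad 
a\cdot\bar X=E,\qquad \bar X\cdot\delta=y\,a\cdot\delta+\chi\cdot\mu(\delta). \tag{11}
$$
Put
$$
\Phi=\sum_s\lambda_s\log\frac{\lambda_s}{\chi_s}+\frac12\sum_{s,l}\zeta_{sl}\chi_s\chi_l .
$$
Expanding $|\bar X|^2$ and using (1) gives
$$
\sum_s\frac{\lambda_s}2\big(1-\log(\lambda_s\zeta_s)\big)+\Phi-\frac{|\bar X|^2}2=\frac\Psi2=0. \tag{12}
$$

The Kac–Rice formula [15, Chapter 6] states that the expected sum of $F$ over the critical points is
$$
\text{Volume}\times(\text{density of }\nabla K_a(u)\text{ at }0)\times\mathbb E\big[F\,|\det\nabla^2K_a(u)|\ \big|\ \nabla K_a(u)=0\big].
$$
The unit $n_s$-sphere has volume comparable to $(2\pi e/n_s)^{n_s/2}$. Moving the mean of $X$ and using (12), we find that this expression equals
$$
\mathbb Q\big[F\,|\det(D(X)-M)|\,e^{-N\Phi-N\bar X\cdot\delta}\big] \tag{13}
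$$
times a deterministic factor between $c$ and $C$.

*Part (a).* Bound the determinant by the $n$-th power of the operator norm. We have $\Phi\ge\sum_s\lambda_s\log(py)$ and $|\mu_s(\delta)|\le2p|\delta|$, and $a\cdot\delta\ge-\eta$ at a high point. By (11), the weight in (13) is then at most
$$
\exp\big(C_0N(1+|\delta|+\|M\|/p)/y\big).
$$
For $A$ large and $x\ge0$, the events $|\delta|>1+x$ and $\|M\|>(A+x)p$ have $\mathbb Q$-probability at most $Ce^{-c_0N(1+x)^2}$. Since $y$ is large, (a) follows.

*Part (b).* Let $\tilde M$ be $M$ with its eigenvalues clipped to $[-Ap,Ap]$. Clipping is a contraction in Frobenius norm, and $\tilde M=M$ except with exponentially small probability. For $0\le x\le1$ put $\mathcal R_x=(D(\bar X)-\sqrt x\,\tilde M)^{-1}$.

The block traces $\operatorname{tr}_s\mathcal R_x$ and $\log\det\mathcal R_x$ are $C$-Lipschitz functions of the standard Gaussians. Their fluctuations are therefore sub-Gaussian and of order one. Gaussian integration by parts in $D(\bar X)\mathcal R_x=I+\sqrt x\,\tilde M\mathcal R_x$ shows that $\hat\chi_s=N^{-1}\mathbb E\operatorname{tr}_s\mathcal R_x$ satisfies
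$$
\hat\chi_s=\bar\mu_s^{-1}\Big(\lambda_s+x\hat\chi_s\sum_l\zeta_{sl}\hat\chi_l\Big)+O(1/N).
$$
The vector $\hat\chi$ lies in the box $\prod_s[0,2\lambda_s/(py)]$. Without the error term, the right side maps this box to itself with Lipschitz constant at most $C_0/y^2$. Hence $\hat\chi=\chi(x)+O(1/N)$, where $\chi(x)$ is the fixed point. By (11), $\chi(1)=\chi$.

The same integration by parts gives
$$
\frac d{dx}\,\mathbb E\log\det\mathcal R_x^{-1}=-\frac N2\sum_{s,l}\zeta_{sl}\chi_s(x)\chi_l(x)+O(x^{-1/2}).
$$
By the fixed-point equation, the main term is $N$ times the derivative of
$$
\sum_s\lambda_s\log\frac{\lambda_s}{\chi_s(x)}+\frac x2\sum_{s,l}\zeta_{sl}\chi_s(x)\chi_l(x).
$$
Integrating from $0$ to $1$ yields $\mathbb E\log\det\mathcal R_1^{-1}=N\Phi+O(1)$. Thus
$$
Y=1+\big|\log\det\mathcal R_1^{-1}-N\Phi\big|+\sum_s\big|\operatorname{tr}_s\mathcal R_1-N\chi_s\big|
$$
has bounded exponential moments. Its law is the same under every $\mathbb Q_t$.

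At a good point, Taylor's formula and the concavity of $\log\det$ give
$$
-CY-CN|\delta|^2\le\log\det(D(X)-M)-N\Phi-N\chi\cdot\mu(\delta)\le CY .
$$
By (11), the remaining factor in (13) is $e^{-Ny\,a\cdot\delta}=\sqrt N e^{yt}$. The density of $t$ under $\mathbb Q$ is $(2\pi N)^{-1/2}e^{-N(a\cdot\delta)^2/2}$. Together these give (4).

*Part (c).* Use nets of mesh $1/(2\sum_sP_s)$ in each tensor factor. Their product has at most $\exp(C_0Np\log p)$ points, so a union bound gives $\mathbb P(\Omega_1)\to1$. On $\Omega_2$, multilinearity bounds the $j$-th derivative of $K_b$ by $C_0|b|Np^{j+2/3}$. At a good point the Hessian is within $C_0Np$ of $-NpyI$. It changes by at most $3N$ over a distance $3\rho$, which proves (5). ∎

We record a consequence. With probability tending to one, $\Omega_1$ holds, all high critical points are good, and $\max K_a\le m_N+\log N$. By (5), $K_a$ drops by at least $Nyp^{-7}/6>2\eta N$ from the center of a well to its boundary. Every component of a superlevel set contains a local maximum. Hence, on this event,
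$$
\{K_a\ge N(E-\eta)\}\subset\bigcup_{u\ \rm good}B(u). \tag{14}
$$

### Proof of Lemma 2

Fix $u$ and write $r=R(\sigma,u)$. The probability estimates in Steps 1–3 are uniform for $t$ in bounded sets.

Starting from unconditioned disorder $J^0$, we obtain $J$ with law $\mathbb Q_t$ by resampling $X$ and projecting out the gradient of $K_a$ at $u$. With probability tending to one, the Euclidean norm of $J-J^0$ is at most $C_0y\sqrt N$, the event $\Omega_2$ holds for $J$, and $u$ is good.

The tensor $J_P-J^0_P$ lies in the span of the product tensors with at most one factor orthogonal to $u$. The projection of $\sigma^{\otimes P}$ on this span has norm at most $C_0\sqrt p\prod_s|r_s|^{p-1}$. Therefore
$$
|K_{a'}(\sigma)-K^0_{a'}(\sigma)|\le Np\prod_s|r_s|^{p-1}. \tag{15}
$$

*Step 1: the unconditioned landscape.* With probability tending to one, for all $\sigma$,
$$
K^0_{a'}(\sigma)\le m_N(a')+C\log N-\frac\eta SN|r|^2. \tag{16}
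$$
Outside the wells of $K^0_{a'}$ this follows from (14), because $|r|^2\le S$.

For the wells, rotation invariance allows us to regard $u$ as uniform and independent of $J^0$. A given center $\hat u$ then has $N|R(\hat u,u)|^2>x$ with probability at most $C_0e^{-c_0x}$. By (4), with probability tending to one all good centers satisfy
$$
t'(\hat u)\ge-\log N,\qquad N|R(\hat u,u)|^2\le C_0y'\big(|t'(\hat u)|+\log N\big),
$$
where depths refer to $K^0_{a'}$. For $\sigma\in B(\hat u)$, (5) gives $N\operatorname{dist}(\sigma,\hat u)^2\le t'(\sigma)-t'(\hat u)$. Hence $N|r|^2\le C_0y'(t'(\sigma)+3\log N)$. Since $C_0y'\le S/\eta$, this proves (16).

*Step 2: far from $u$.* Suppose that $\sum_s(1-r_s^2)\ge30\log p/p$. Then $\prod_s|r_s|^{p-4}\le p^{-10}$. The right side of (15) is therefore at most $Np^{-9}|r|^3\le\eta N|r|^2/(2S)$. So (16) holds in this region for $K_{a'}$, with $\eta/2$ in place of $\eta$.

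*Step 3: the intermediate region.* After a flip, any remaining point outside the flips of $B(u)$ has the form $\sigma_s=r_su_s+v_s$, with $r_s>0$, $v_s\perp u_s$ and
$$
\rho/2\le|v|\le(30\log p/p)^{1/2}.
$$
Put $h=\sqrt p\,|v|$ and condition on $X$, for which $\delta=o_P(1)$. The mean of $K_a(\sigma)-K_a(u)$ is
$$
-N\sum_Pa_PX_P(1-r^P)\le-Ny(1-e^{-h^2/2})+CN|\delta| .
$$
The centered part vanishes at $v=0$ together with its gradient. Conditioning reduces variances, so its directional derivatives in $v$ of order $j\le2$ have standard deviation at most $C_0\sqrt Np^{j/2}$. On the ball $\sqrt p\,|v|\le h$ its canonical metric is thus at most
$$
C_0\sqrt N\min\big\{1,\ \min(1,h)\sqrt p\,|v-v'|\big\}.
$$
Dudley's entropy bound shows that its expected supremum on this ball is at most $C_0Nh^2$ for $h\le1$, and at most $C_0N\sqrt{\log 2h}$ for $h\ge1$.

Since $h^2\le30\log p$ and $y^2\ge c_0\log p$, this is a small fraction of $Ny\min(1,h^2)$. Apply Gaussian concentration on finitely many dyadic shells in $h$. With probability tending to one, throughout the region,
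$$
K_a\le K_a(u)-c_0Nyp^{-7}\le N(E-2\eta).
$$
For $\theta_0$ small, Lemma 1(c) then gives $K_{a'}\le N(E(a')-\eta)$ there.

*Step 4: conclusions.* We have proved the following with $\mathbb Q_t$-probability tending to one.

> Every $\sigma$ outside the flips of $B(u)$ with $K_{a'}(\sigma)\ge m_N(a')-\log N$ has $|r|^2\le C\log N/N$. So does every $\sigma$ with $K^0_{a'}(\sigma)\ge m_N(a')-\log N$. On the set $|r|^2\le C\log N/N$, the two functions differ uniformly by $o(1)$.

The last assertion comes from (15). Part (b) follows from the first assertion and (6).

For (a), the upper bound follows from Lemma 1. For the lower bound, suppose that $\mathbb P(\max K_a\le m_N-x)\ge3\varepsilon$ along a subsequence, with $x$ fixed. Take $a'=a$ and $t\in[x-2,x-1]$. With $\mathbb Q_t$-probability at least $3\varepsilon-o(1)$, the global maximizers of $K_a$ are then exactly the flips of $u$.

Choose $L_\varepsilon$, independent of $x$, such that $\mathbb Q_t(Y+N|\delta|^2>L_\varepsilon)\le\varepsilon$ for large $N$. In any sample at most $2^S$ points have the property just described. So (4) gives
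$$
2^S\ge\varepsilon\,e^{y(x-2)-CL_\varepsilon}.
$$
This is false for large $x$, which proves (a).

For (c), choose $x$ with $\mathbb P(|\max K_a-m_N|\le x)\ge1/2$ for large $N$, and take $t\in[-x-2,-x-1]$. With $\mathbb Q_t$-probability at least $1/2-o(1)$, the global maximizers are the flips of $u$, and the maximizer of $K^0_a$ is a point of depth at most $x+1$ outside their wells. By (4), the expected number of good points $u$ in this situation is bounded below. There are never more than $2^S$ of them, so one exists with probability bounded below. Now (14) gives the second well. ∎

## Appendix B

This appendix proves Lemma 3 by computing the free energy of a well up to an error controlled by its depth.

Near a good point $u$ use the coordinates
$$
\sigma_s=\frac{u_s+\sqrt{\tau z_s}\,\omega_s}{\sqrt{1+\tau z_s}},\qquad 
d\sigma=c_N\tau^{n/2}\prod_s\frac{z_s^{n_s/2-1}}{(1+\tau z_s)^{(n_s+1)/2}}\,dz\,d\omega .
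$$
Here $z_s>0$, the $\omega_s$ are unit vectors orthogonal to $u_s$, the measure $d\omega$ is uniform with mass one, and $\log c_N=O(\log N)$. The *core* of the well is the set where all $z_s\le z_0:=1/(p\sqrt y)$. It lies within $C\sqrt\tau$ of $u$. By (2), $\chi_s\le z_0/2$.

### Reduction to the core

By (3), $H/T=K_a/\tau+K_b$ with $|b|\le C$. In the well, $\operatorname{dist}(\sigma,u)^2$ lies between $\tau|z|_1/2$ and $\tau|z|_1$. On $\Omega_1$ and for small $\tau$, Lemma 1(c) therefore gives
$$
-2Npy|z|_1-N\le\frac{H(\sigma)-H(u)}T\le-\frac{Npy|z|_1}{20}+N .
$$
Use the variables $\tilde z=pyz$. The core contains $(0,1]^S$, and outside the core $|\tilde z|_1\ge\sqrt y$. The mass of the rest of the well, divided by that of the core, is at most
$$
e^{C_0N}\int_{|\tilde z|_1\ge\sqrt y}e^{-N|\tilde z|_1/20}\prod_s\tilde z_s^{\,n_s/2-1}\,d\tilde z\le e^{-N}, \tag{17}
$$
because $y$ is large.

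### The conditional field on the core

Put $\psi_P(z)=\big((1+\tau\chi)/(1+\tau z)\big)^{P/2}$. On the core $|\psi_P-1|\le C\tau|z-\chi|$. By (3),
$$
H(\sigma)/T=\tau^{-1}\sum_Pa_P\psi_P(z)\,H_P(u+\sqrt{\tau z}\,\omega).
$$
Under $\mathbb Q$, given $X$, this field has mean $N\tau^{-1}\sum_Pa_P\psi_PX_P$. Call its centered part $U(z,\omega)$.

For two points put $x_s=\omega_s\cdot\omega'_s$ and $\nu=\sqrt{zz'}\,x$. Gaussian conditioning shows that the covariance of $U$ is $N\kappa$, where
$$
\kappa=\tau^{-2}\sum_Pa_P^2\psi_P(z)\psi_P(z')\big[(1+\tau\nu)^P-1-\tau P\cdot\nu\big]
+\tau^{-1}\sum_s\nu_s\zeta_s\operatorname{Cov}_s\big(\psi(z),\psi(z')\big).
$$
Here $\operatorname{Cov}_s$ is the covariance for the probability weights $a_P^2P_s/\zeta_s$ on $\mathcal P$. The second sum is what remains of the linear term after conditioning on $\nabla K_a(u)=0$. Since $p^2z_0^2=1/y$, for small $\tau$,
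$$
|\kappa|\le C_0|x|^2/y+C\tau|z-\chi|\,|z'-\chi|. \tag{18}
$$

Let $\kappa_0(z)$ be the value of $\kappa$ at coinciding points, and define
$$
f(z)=\tau^{-1}\sum_Pa_P\bar X_P(\psi_P-1)+\frac{\kappa_0(z)}2+\sum_s\frac{\lambda_s}2\log\frac{z_s}{1+\tau z_s}.
$$
At $z=\chi$ we have $\partial_s\psi_P=-\tau q_sP_s/2$, and the product $\psi_P^2(1+\tau z)^P$ does not depend on $z$. Differentiating the three terms and using (11) gives
$$
\partial_sf(\chi)=\frac{q_s}2\Big(-\bar\mu_s+\sum_l\zeta_{sl}\chi_l+\frac{\lambda_s}{\chi_s}\Big)=0 .
$$
This exact cancellation is the reason for the definition (3).

The Hessian of $f$ is $\frac12(\zeta_{sl})-\operatorname{diag}(\lambda_s/2z_s^2)+O(\tau)$. On the core it is at most $C_0p^2-c_0p^2y<0$. Hence
$$
f(z)\le f(\chi)-c|z-\chi|^2 . \tag{19}
$$
Also $N(f(z)-f(\chi))\ge-C$ when $|z-\chi|\le N^{-1/2}$.

### The free energy of the core

Write the integral of $e^{H/T}$ over the core as
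$$
Z_*\,e^{K_a(u)/\tau+\Delta},\qquad Z_*=c_N\tau^{n/2}N^{-S/2}e^{Nf(\chi)} .
$$
Then
$$
e^\Delta=N^{S/2}\int e^{N(f(z)-f(\chi)+\ell(z))}\,j(z)\,I_z\,dz,\qquad 
I_z=\int e^{U(z,\omega)-N\kappa_0(z)/2}\,d\omega .
$$
Here $\ell=\tau^{-1}\sum_Pa_P\delta_P(\psi_P-1)$ satisfies $|\ell|\le C|\delta||z-\chi|$. The remaining Jacobian satisfies $c\le j\le C\prod_sz_s^{-3/2}$. Its singularity is harmless, since $je^{N_0f}$ is bounded for a fixed large $N_0$.

Let $\langle\cdot\rangle$ average over two independent samples from $G_T$ conditioned on the core, and put
$$
\Gamma=N\langle|z-\chi|^2+|x|^2\rangle .
$$
For independent uniform $\omega,\omega'$, the mean of $e^{c_0N|x|^2}$ is at most $C_0$. Use Jensen's inequality, take the Gaussian expectation, and apply (18) and (19). For large $y$ and small $\tau,c$ this gives
$$
\mathbb Q\big[e^{2\Delta+c\Gamma}\,\big|\,X\big]
\le\mathbb Q\big[e^{2\Delta}\langle e^{cN(|z-\chi|^2+|x|^2)}\rangle\,\big|\,X\big]
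\le Ce^{CN|\delta|^2}. \tag{20}
$$

For a lower bound on $\Delta$, fix $z$ with $|z-\chi|\le N^{-1/2}$. We have $\mathbb Q[I_z]=1$. By (18), $\mathbb Q[I_z^2\langle1+N|\kappa|\rangle_z]\le C$, where $\langle\cdot\rangle_z$ is the two-replica Gibbs average at fixed $z$.

The function $\log I_z$ is convex in the underlying standard Gaussians, and its squared gradient is $\langle N\kappa\rangle_z$. By the Paley–Zygmund and Markov inequalities, there is a set of Gaussian measure at least $c$ on which $I_z\ge1/2$ and this gradient is at most $C$. By convexity, $\log I_z$ is everywhere at least $-\log2$ minus $C$ times the distance to that set. Gaussian concentration gives $\mathbb Q[I_z^{-1}]\le C$.

Restricting the integral for $e^\Delta$ to $|z-\chi|\le N^{-1/2}$ and applying Jensen's inequality, we obtain
$$
\mathbb Q\big[e^{-\Delta}\,\big|\,X\big]\le Ce^{CN|\delta|^2}. \tag{21}
$$

Under $\mathbb Q_t$ the component of $\sqrt N\delta$ orthogonal to $a$ is standard Gaussian. Also $N\,a\cdot\delta=-t-\log N/(2y)$, so $N(a\cdot\delta)^2\le C(1+|t|)$ at a good point. Thus (20) and (21) imply, for all $h\ge0$,
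$$
\mathbb Q_t\big(|\Delta|+\Gamma>C|t|+h,\ \mathrm{good}\big)\le Ce^{-ch}.
$$
Insert this in (6) with $h=L+C'|t|$ and $C'$ large. The expected number of exceptions is at most $Ce^{-cL}$. Hence, simultaneously for all good points,
$$
|\Delta(u)|+\Gamma(u)\le C_2|t(u)|+O_P(1), \tag{22}
$$
with $C_2$ independent of $\tau$.

### The sum over wells

Choose $T_0$ so that $1/(2\tau)\ge\max(C_2,2y)$. By (17) and (22), the logarithm of the partition function of $B(u)$ differs from
$$
\log Z_*+\frac{m_N-t(u)}\tau
$$
by at most $|t(u)|/(2\tau)+O_P(1)$. The smallest depth is $O_P(1)$ by Lemma 2(a). By (4),
$$
\mathbb E\sum_{u\ \rm good}e^{-2y|t(u)|}\le C,\qquad 
\mathbb E\sum_{u\ {\rm good},\ t(u)>L}e^{-2yt(u)}\le Ce^{-yL}. \tag{23}
$$
So the wells together contribute $Z_*e^{m_N/\tau+O_P(1)}$.

By (14), their complement contributes at most $\exp(N(E-\eta)/\tau+CN)$. Since $\log Z_*\ge-CN\log(1/\tau)$, its Gibbs mass is at most $e^{-N}$ for small $\tau$, with probability tending to one. This proves (a) and (b).

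The second bound in (23) shows that the well of a sample has depth $O_P(1)$. By (22) it also has $\Gamma=O_P(1)$, so $z=\chi+o_P(1)$. Finally, for every unit vector $v$,
$$
\langle(\omega_s\cdot v)^2\rangle\le\|\langle\omega_s\omega_s^{\mathsf T}\rangle\|_F=\langle x_s^2\rangle^{1/2}\le(\Gamma/N)^{1/2}.
$$
This proves (c). ∎
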